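# Noise Alone Stabilizes Mean-Field Semi-Gradient TD

Claude

*Autonomous unpublished manuscript*

## Abstract

Settai, Kozuno and Ito proved that noisy semi-gradient TD with an infinitely wide two-layer network converges when a log-Sobolev relaxation rate exceeds a Lipschitz constant of the bootstrap target. Their condition requires strong weight decay, however much noise is added. We prove that the same dynamics converge globally and exponentially for every positive weight decay and every sampling distribution once the temperature satisfies $\tau>C_0\gamma B^2$. Here $\gamma$ is the discount, $B$ bounds the output of a neuron, and $C_0$ is universal. This threshold involves no Lipschitz constant, log-Sobolev constant or dimension. For $\gamma\ge1/2$ it is optimal over bounded features up to a universal factor. The old and new conditions are the two endpoints of a single theorem. We also treat multi-step returns, nearly reversible chains and soft Q-learning.

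## 1 Introduction

Semi-gradient temporal-difference (TD) learning regresses a value estimate onto a target built from that same estimate. The target is not differentiated, so the mean update is usually not a gradient, and with function approximation it may fail to converge (Baird, 1995; Tsitsiklis and Van Roy, 1997).

For wide two-layer networks, Zhang et al. (2020) bound the error of the best iterate, and Agazzi and Lu (2022) obtain convergence under lazy training. The closest work is Settai, Kozuno and Ito (2026), whose model we adopt. They add weight decay $\lambda$ and Langevin noise of temperature $\tau$. Their main theorem gives exponential convergence of the parameter law at rate $\rho\tau-L_p$ whenever this number is positive. Here $\rho$ is a uniform log-Sobolev constant, and $L_p$ measures the sensitivity of the target in Wasserstein distance.

That condition has two drawbacks. First, $\rho\tau\le\lambda$ always holds (Proposition 1), so no amount of noise satisfies it when $\lambda\le L_p$. Second, the general lower bound on $\rho$ is exponentially small in $1/\tau$. With that bound, only an exponentially weak bootstrap is covered at low temperature.

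Our main result (Theorem 1) addresses both drawbacks without changing the algorithm. If each neuron is bounded by $B$, the parameter law converges to a unique equilibrium, from every initial law of finite free energy, at rate

$$\rho\,(\tau-C_0\gamma B^2)$$

whenever this is positive. The constant $\rho$ now affects only the speed of convergence. More generally, the theorem splits the target feature into a part measured by its Lipschitz constant and a part measured by its size. One extreme of the splitting gives the rate above, and the other recovers $\rho\tau-L_p$. Convergence to a common limit can fail at every $\tau<\gamma^2B^2/4$ (Proposition 4).

The proof tracks the speed of the parameter law in the Fisher–Rao metric. This speed controls how fast the predictions change, without reference to derivatives of the features. Its time derivative contains an unsigned term caused by bootstrapping. We cancel that term by adding the area swept out by a resolvent curve. The corrected speed satisfies a Riccati inequality (Lemma 2), which limits how much free energy the moving target can inject.

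High temperature biases the learned values. With $n$-step returns, however, the threshold becomes $C_0\gamma^nB^2$, so a horizon logarithmic in $1/\tau$ suffices at any temperature. For on-policy sampling the threshold is also at most linear in the irreversibility of the chain (Theorem 2). Theorem 3 treats off-policy soft Q-learning.

**Table 1.** Convergence guarantees that apply to noisy mean-field TD.

| | Global | Off-policy | Every $\lambda>0$ | Main condition |
|---|---|---|---|---|
| Wang and Chizat (2026) | – | – | ✓ | monotone drift, start near equilibrium |
| Settai et al. (2026) | ✓ | ✓ | – | $\rho\tau>L_p$ |
| This paper | ✓ | ✓ | ✓ | $\tau>C_0\gamma B^2$ |

**Additional related work.** Chizat (2022) and Nitanda et al. (2022) proved exponential convergence for a fixed target. For non-gradient Langevin dynamics in games, Wang and Chizat (2026) and Seo et al. (2026) prove local stability, while Mourrat and Pillaud-Vivien (2026) construct oscillating solutions. Global results for general McKean–Vlasov equations, such as Butkovsky (2014) and Huang (2023), require an interaction force that is small relative to the confinement. Our new condition restricts only the size of the interaction potential. The role of reversibility in nonlinear TD is due to Ollivier (2018) and Brandfonbrener and Bruna (2020). For linear Fokker–Planck equations, Ito and Dechant (2020) show that the Fisher–Rao speed decreases during relaxation, and Nishiyama and Hasegawa (2025) bound it by entropy production. We also use three standard devices from analysis: modified energies, square-function estimates (McIntosh, 1986), and truncated test functions for $L^1$ data (Boccardo and Gallouët, 1989).

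## 2 Problem Setting

### 2.1 Notation

Measures on $\mathbb R^d$ are identified with their densities. We use $W_2$ for the Wasserstein distance and $D_{\rm KL}$ for relative entropy. For a signed measure $n$, we write $\|n\|_1=\int|n|$ and $k[n]=\int k\,dn$. Pinsker's inequality then reads $\|\nu-\nu'\|_1^2\le2D_{\rm KL}(\nu\|\nu')$. The letters $c,C$ denote positive universal constants, and $x\lesssim y$ means $x\le Cy$.

### 2.2 Reinforcement Learning Setup and Mean-Field Formulation

Let $\mathbb E$ denote expectation over a fixed distribution of transitions $(s,a,r,s')$ with bounded reward $r$, and let $\gamma\in(0,1)$. The distribution need not be stationary. A parameter law $\nu$ represents the function $V_\nu(s)=\int\phi(s;\theta)\,\nu(d\theta)$. For $\lambda,\tau>0$, put $g=\mathcal N(0,(\tau/\lambda)I_d)$. Up to an additive constant, the objective with target frozen at $\mu$ is

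$$F(\mu,\nu)=\tfrac12\mathbb E\big[(r+\gamma V_\mu(s')-V_\nu(s))^2\big]+\tau D_{\rm KL}(\nu\|g).$$

### 2.3 Noisy Semi-Gradient Mean-Field Dynamics

Define the Gibbs laws

$$\pi_{\mu,\nu}(\theta)\propto g(\theta)\exp\Big(\tfrac1\tau\mathbb E\big[(r+\gamma V_\mu(s')-V_\nu(s))\,\phi(s;\theta)\big]\Big).$$

The dynamics of Settai et al. are

$$\partial_t\nu_t=\tau\,\nabla\cdot\Big(\nu_t\nabla\log\frac{\nu_t}{\pi_{\nu_t,\nu_t}}\Big).\tag{1}$$

A solution means the flow of laws of the associated McKean–Vlasov diffusion. We always assume $D_{\rm KL}(\nu_0\|g)<\infty$, which is equivalent to $F(\nu_0,\nu_0)<\infty$. An *equilibrium* is a law with $\nu_\star=\pi_{\nu_\star,\nu_\star}$. Equivalently, $\nu_\star$ minimizes $F(\nu_\star,\cdot)$.

## 3 Main Assumptions and Preliminary Results

**Assumption 1 (Bounded features).** The measurable map $\phi$ is $C^1$ in $\theta$, with $|\phi|\le B$ and $|\nabla_\theta\phi|\le L$.

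This covers the two-layer features $\sigma_1(c)\sigma_2(w^\top s+b)$ of Settai et al. For a second feature map $\psi$ that is bounded and $C^1$ with bounded gradient, set

$$L_p(\psi)=\gamma\sup_{\theta,\theta'}\big\|\mathbb E[\nabla\phi(s;\theta)\nabla\psi(s';\theta')^\top]\big\|_{\rm op}.$$

Their mixed-smoothness assumption is $\gamma|\mathbb E[(V_{\nu}-V_{\nu'})(s)\nabla\phi(s';\theta)]|\le L_pW_2(\nu,\nu')$. It holds with $L_p=L_p(\phi)$ by Kantorovich duality, and nearby point masses show that no smaller constant works.

A law $\pi$ satisfies LSI($\rho$) if $2\rho D_{\rm KL}(q\|\pi)\le\int|\nabla\log(q/\pi)|^2dq$ for all $q$. We use three standard consequences (Bakry et al., 2014):

- **Holley–Stroock.** The law proportional to $e^u\pi$ satisfies LSI($\rho e^{-(\sup u-\inf u)}$).
- **Otto–Villani.** $W_2^2(q,\pi)\le(2/\rho)D_{\rm KL}(q\|\pi)$.
- **Herbst.** $\log\int e^{tu}d\pi\le t\int u\,d\pi+t^2/(2\rho)$ for 1-Lipschitz $u$.

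**Assumption 2 (Uniform log-Sobolev inequality).** Every $\pi_{\mu,\nu}$ satisfies LSI($\rho$).

**Proposition 1 (Range of $\rho$).** Under Assumption 1, Assumption 2 holds with $\rho=(\lambda/\tau)\exp(-2B(\|r\|_\infty+2B)/\tau)$. Every valid constant satisfies $\rho\tau\le\lambda$.

All our applications are instances of one normalized model, in which time has been multiplied by $\tau$.

**Assumption 3 (Normalized model).** Let $\mathbb H$ be a separable Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$.

1. The maps $f,h:\mathbb R^d\to\mathbb H$ are bounded and $C^1$ with bounded derivatives. The map $f$ is $\Lambda$-Lipschitz and $|f|\le K_0$, where $K_0>0$. Moreover $|\langle\partial_uf(\theta),\partial_{u'}h(\theta')\rangle|\le\ell$ for all $\theta,\theta'$ and unit vectors $u,u'$.
2. The map $Y:L^1(\mathbb R^d)\to\mathbb H$ is smooth. At probability densities, its first two derivatives have norm at most $\varepsilon$, where $\varepsilon\le K_0$.

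Here $f$ is the online feature, while $h$ and $Y$ are the two parts of the target. Put

$$K=\max\{1,K_0\},\qquad\delta=\varepsilon K_0,\qquad\hat\pi_{\mu,\nu}\propto g\exp\big\langle f,\;Y(\nu)+h[\mu]-f[\nu]\big\rangle.$$

Let $\hat\rho$ be a common log-Sobolev constant of the laws $\hat\pi_{\mu,\nu}$. The normalized dynamics are

$$\dot q=\nabla\cdot(qv),\qquad v=\nabla\log(q/\hat\pi_{q,q}).\tag{2}$$

We call the data *regular* if $f\in C_c^\infty$ and $q_0/g$ is a positive constant plus a nonnegative $C_c^\infty$ function.

**Proposition 2 (Solutions and equilibria).** Under Assumption 3, equation (2) has a unique solution from each initial density, and there is an equilibrium $q_\star=\hat\pi_{q_\star,q_\star}$. For regular data, $\log(q_t/g)$ is smooth in $(t,\theta)$ and is bounded, together with all its derivatives, on bounded time intervals.

## 4 Main Results

### 4.1 Policy Evaluation

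Fix an equilibrium $q_\star$ of (2). Write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(q)$, and define

$$D=D_{\rm KL}(q\|q_\star)+\tfrac12|f[q-q_\star]|^2,\qquad v_0=\nabla\log\frac q{\hat\pi_{q_\star,q}},\qquad I=\|v\|^2,\qquad I_0=\|v_0\|^2.$$

The first lemma adapts the entropy sandwich of Chizat (2022) and Nitanda et al. (2022).

**Lemma 1 (Dissipation of the equilibrium gap).** Let $\varepsilon<1$, $\rho_1=(1-\varepsilon^2)\hat\rho$ and $\alpha=\ell/\rho_1$. Whenever $\log(q/g)$ is bounded and Lipschitz,

$$I_0\ge2\rho_1D,\qquad\|v-v_0\|\le\alpha\sqrt{I_0}.\tag{3}$$

Along a solution with regular data,

$$\dot D=-(v,v_0)+\big\langle f[\dot q],\,Y(q)-Y(q_\star)\big\rangle.\tag{4}$$

Bounding $|f[\dot q]|$ by $\Lambda\sqrt I$ at all times would put $\Lambda$ and $\hat\rho$ back into the threshold. The next lemma avoids this.

**Lemma 2 (Riccati inequality for the speed).** There is a universal $\delta_0>0$ with the following property. Suppose $\delta\le\delta_0$ and the data are regular. On any time interval where $I>0$, there is a positive $C^1$ function $\mathcal E$ such that

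$$|f[\dot q]|\le C\min\{1,K_0\}\sqrt{\mathcal E},\qquad\dot{\mathcal E}\le-c\,\frac{\mathcal E^2}{I}+C(K^2\mathcal E+\ell^2)\,I.\tag{5}$$

Thus the speed can stay large only while free energy is being dissipated. Combining the lemmas and removing regularity gives the following.

**Proposition 3 (Convergence of the normalized model).** There is a universal $C_*$ such that, under Assumption 3, if $\hat\kappa:=\hat\rho(1-C_*\delta)-\ell>0$, then $q_\star$ is the only equilibrium and

$$D(q_t)\le C_*\Big(1+\frac{K^2\Lambda^2}{\hat\rho K_0^2}\Big)^{C_*\delta}e^{-2\hat\kappa t}D(q_0)\qquad(t\ge0).$$

For TD, $\tau D$ is the gap

$$G_\star(t)=F(\nu_\star,\nu_t)-F(\nu_\star,\nu_\star)=\tau D_{\rm KL}(\nu_t\|\nu_\star)+\tfrac12\mathbb E\big[(V_{\nu_t}(s)-V_{\nu_\star}(s))^2\big].$$

**Theorem 1 (Global exponential convergence).** There is a universal constant $C_0$ with the following property. Let Assumptions 1 and 2 hold. Let $\psi$ be a bounded $C^1$ feature map with bounded gradient and $B_\psi:=\|\phi-\psi\|_\infty\le B$. Suppose that

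$$\kappa:=\rho\tau-L_p(\psi)-C_0\,\rho\,\gamma BB_\psi>0.$$

Then (1) has a unique equilibrium $\nu_\star$, and for all $t\ge0$,

$$\frac{\rho\tau}2W_2^2(\nu_t,\nu_\star)\le G_\star(t)\le C_0\Big(1+\frac{L^2}{\rho\min\{B^2,\tau\}}\Big)^{C_0\gamma BB_\psi/\tau}e^{-2\kappa t}\,G_\star(0).$$

In particular, taking $\psi=0$, Assumption 1 and the condition

$$\tau>C_0\gamma B^2\tag{6}$$

imply global exponential convergence for every $\lambda>0$.

The exponent in the prefactor is less than one. The choice $\psi=\phi$ gives the condition $\rho\tau>L_p$ and the rate $\rho\tau-L_p$ of Settai et al. (2026, Theorem 1).

### 4.2 Low Temperature and Regularization Error

Theorem 1 allows $B^2/\tau$ to be arbitrarily large, provided the bootstrap is correspondingly weak. We give two uses of this fact.

**Theorem 2 (Convergence at low temperature).** Let Assumption 1 hold and let $\lambda,\tau>0$. Suppose trajectories follow the evaluated policy, starting from a stationary distribution $d^\pi$. Let $P$ be its transition operator on $L^2(d^\pi)$ and $V^\pi$ its value function.

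(i) Use the $n$-step target $\sum_{k<n}\gamma^kr_k+\gamma^nV(s_n)$ in (1), where $n\ge1$ and $n>\log(C_0B^2/\tau)/(1-\gamma)$. Then $\nu_t$ converges exponentially to a unique equilibrium $\nu_\star$. If $V^\pi=V_{\nu^\pi}$ for some law $\nu^\pi$, then

$$\|V_{\nu_\star}-V^\pi\|_{L^2(d^\pi)}^2\le\frac{\tau}{1-\gamma^n}D_{\rm KL}(\nu^\pi\|g).$$

(ii) One-step TD converges exponentially to a unique equilibrium if $\tau>C_0\omega B^2$, where $\omega=\gamma\|P-P^*\|_{\rm op}/(2\sqrt{1-\gamma})$.

The bias estimate in (i) is that of Settai et al. (2026, Theorem 2), with discount $\gamma^n$. The new part is the convergence. Keep $\tau/\lambda$ fixed and assume $D_{\rm KL}(\nu^\pi\|g)<\infty$. Then limiting error $\epsilon$ is attained from every initial law with a horizon of order $\log(1/\epsilon)$. The condition $\rho\tau>L_p$, with the constant of Proposition 1, would require a horizon of order $\epsilon^{-2}$.

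### 4.3 Extension to Soft Q-Learning

Let the features take inputs $(s,a)$, and write $Q_\nu$ for the represented function. For $\beta>0$ and a finite nonzero measure $m_{\mathcal A}$ on actions, replace $V_\nu(s)$ in Section 2 by $Q_\nu(s,a)$, and $V_\mu(s')$ by

$$(\mathcal S_\beta Q_\mu)(s')=\beta\log\int e^{Q_\mu(s',a')/\beta}\,m_{\mathcal A}(da').$$

Let $\rho>0$ be a common log-Sobolev constant of the resulting Gibbs laws. One exists by Holley–Stroock.

**Theorem 3 (Convergence of soft Q-learning).** Let Assumption 1 hold, and put $B_\beta=B\max\{1,B/\beta\}$. If $\tau>C_0\gamma B_\beta^2$, then for every $\lambda>0$ and every sampling distribution the soft-Q dynamics have a unique equilibrium. They converge to it in $W_2$ at exponential rate $\rho(\tau-C_0\gamma B_\beta^2)$.

## 5 Sharpness of the Threshold

**Proposition 4 (Threshold for uniqueness).** Under Assumption 1, equation (1) has a unique equilibrium if $\tau>\gamma^2B^2/4$. Conversely, for all $\gamma,B,\lambda$ and every $\tau<\gamma^2B^2/4$, some smooth feature map satisfying Assumption 1 and some transition distribution give at least three equilibria.

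Hence no condition depending only on $(\gamma,B)$ can lower (6) below $\gamma^2B^2/4$. For $\gamma\ge1/2$, this is within a factor $8C_0$ of (6).

## 6 Conclusion

A temperature above a universal multiple of $\gamma B^2$ makes mean-field semi-gradient TD globally convergent, regardless of the weight decay, the steepness of the features and the sampling distribution. This criterion and the earlier one belong to a single family.

**Scope and limitations.** The results concern infinite width, continuous time and expected updates. We have not computed $C_0$, and the convergence rate still contains $\rho$. For one-step TD on a general chain with $\gamma$ near one, (6) is a high-temperature condition and the bias may be substantial. The lower bound uses a general bounded feature map rather than a prescribed architecture. We do not determine whether the threshold for convergence is of order $\gamma$ or $\gamma^2$ as $\gamma\to0$.

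## References

- A. Agazzi and J. Lu (2022). Temporal-difference learning with nonlinear function approximation: lazy training and mean field regimes. arXiv:1905.10917.
- L. Baird (1995). Residual algorithms: reinforcement learning with function approximation. *ICML*.
- D. Bakry, I. Gentil and M. Ledoux (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.
- L. Boccardo and T. Gallouët (1989). Non-linear elliptic and parabolic equations involving measure data. *J. Funct. Anal.* 87.
- D. Brandfonbrener and J. Bruna (2020). Geometric insights into the convergence of nonlinear TD learning. arXiv:1905.12185.
- O. Butkovsky (2014). On ergodic properties of nonlinear Markov chains and stochastic McKean–Vlasov equations. arXiv:1311.6367.
- L. Chizat (2022). Mean-field Langevin dynamics: exponential convergence and annealing. *TMLR*.
- X. Huang (2023). McKean–Vlasov SDEs with bounded measurable interaction. arXiv:2302.05845.
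- S. Ito and A. Dechant (2020). Stochastic time evolution, information geometry and the Cramér–Rao bound. arXiv:1810.06832.
- D. Lacker (2018). On a strong form of propagation of chaos for McKean–Vlasov equations. arXiv:1805.04476.
- A. McIntosh (1986). Operators which have an $H_\infty$ functional calculus. *Proc. Centre Math. Anal. Austral. Nat. Univ.* 14.
- J.-C. Mourrat and L. Pillaud-Vivien (2026). Oscillating solutions to the mean-field Langevin descent-ascent flow. arXiv:2604.11134.
- T. Nishiyama and Y. Hasegawa (2025). Unified speed limits in classical and quantum dynamics via temporal Fisher information. arXiv:2504.04790.
- A. Nitanda, D. Wu and T. Suzuki (2022). Convex analysis of the mean field Langevin dynamics. *AISTATS*.
- Y. Ollivier (2018). Approximate temporal difference learning is a gradient descent for reversible policies. arXiv:1805.00869.
- G. Seo, M. Shin, P. Monmarché and B. Choi (2026). Local exponential stability of mean-field Langevin descent-ascent and associated particle system. arXiv:2602.01564.
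- H. Settai, T. Kozuno and S. Ito (2026). On the convergence of semi-gradient TD: a mean field perspective. arXiv:2610.20014.
- J. Tsitsiklis and B. Van Roy (1996). Feature-based methods for large scale dynamic programming. *Machine Learning* 22.
- J. Tsitsiklis and B. Van Roy (1997). An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automat. Control* 42.
- G. Wang and L. Chizat (2026). Local convergence of mean-field Langevin dynamics: from gradient flows to linearly monotone games. arXiv:2602.11999.
- Y. Zhang, Q. Cai, Z. Yang, Y. Chen and Z. Wang (2020). Can temporal-difference and Q-learning learn representation? A mean-field theory. arXiv:2006.04761.

## A Verification of the Main Assumptions

### A.1 Proof of Proposition 1

The Gaussian $g$ satisfies LSI($\lambda/\tau$). The exponent defining $\pi_{\mu,\nu}$ has absolute value at most $B(\|r\|_\infty+2B)/\tau$, so Holley–Stroock gives the first claim.

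Since $\pi_{\mu,\nu}/g$ is bounded below, $\log\int e^{t\theta_1}d\pi_{\mu,\nu}\ge t^2\tau/(2\lambda)-O(1)$. Comparison with Herbst's bound as $t\to\infty$ gives $\rho\le\lambda/\tau$. ∎

### A.2 Proof of Proposition 2

Put $U_q=\langle f,Y(q)+h[q]-f[q]\rangle$. The diffusion associated with (2) is

$$d\theta_t=\big(-\tfrac\lambda\tau\theta_t+b_t(\theta_t)\big)dt+\sqrt2\,dW_t,\qquad b_t=\nabla U_{q_t}.$$

For any two bounded drifts $b,b'$, Girsanov's theorem and Pinsker's inequality give

$$\|q_t-q_t'\|_1\le\|q_0-q_0'\|_1+\Big(\frac12\int_0^t\!\!\int|b_s-b_s'|^2\,dq_s\,ds\Big)^{1/2}.\tag{7}$$

The map $q\mapsto\nabla U_q$ is bounded and Lipschitz from probability densities in $L^1$ to $L^\infty$. Picard iteration with (7) therefore gives existence and uniqueness, as in Lacker (2018).

The densities for which $\log(q/g)$ has supremum norm and Lipschitz constant at most a given number form a convex set. It is compact in $L^1$ by Arzelà–Ascoli. If that number is large, the continuous map $q\mapsto\hat\pi_{q,q}$ preserves the set. Schauder's theorem gives $q_\star$.

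For regular data, let $\mathcal O=\Delta-(\lambda/\tau)\theta\cdot\nabla$. The ratio $\varphi=q/g$ solves

$$\partial_t\varphi=\mathcal O\varphi-\nabla U_{q_t}\cdot\nabla\varphi-(\mathcal OU_{q_t})\varphi.$$

The coefficients of the last two terms are smooth in $\theta$ and have fixed compact support. On bounded time intervals, the maximum principle bounds $\varphi$ above and away from zero. Duhamel's formula for the Ornstein–Uhlenbeck semigroup bounds its spatial derivatives. The operator $\mathcal O$ preserves $C_c^\infty$ and commutes with its semigroup, and $Y$ is smooth. Induction then gives the same bounds for all time derivatives. ∎

## B Proofs for Policy Evaluation

### B.1 Proof of Lemma 1

Write $\Delta f=f[q-q_\star]$, $\Delta Y=Y(q)-Y(q_\star)$ and $\pi=\hat\pi_{q_\star,q}$. Up to a constant, $\log(q_\star/\pi)=\langle f,\Delta f-\Delta Y\rangle$. Hence

$$D_{\rm KL}(q\|\pi)\ge D_{\rm KL}(q\|\pi)-D_{\rm KL}(q_\star\|\pi)=D_{\rm KL}(q\|q_\star)+|\Delta f|^2-\langle\Delta f,\Delta Y\rangle\ge D-\tfrac12|\Delta Y|^2.$$

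Pinsker's inequality gives $\frac12|\Delta Y|^2\le\varepsilon^2D$. The log-Sobolev inequality for $\pi$ now yields $I_0\ge2\rho_1D$.

Next, $v_0-v=\nabla\langle f,h[q-q_\star]\rangle$ is pointwise at most $\ell W_2(q,q_\star)$ in norm. Otto–Villani gives $W_2^2(q,q_\star)\le2D/\hat\rho\le I_0/\rho_1^2$. This proves (3).

Up to a constant, the first variation of $D$ is

$$\log(q/q_\star)+\langle f,\Delta f\rangle=\log(q/\pi)+\langle f,\Delta Y\rangle.$$

Integrating it against $\dot q=\nabla\cdot(qv)$ gives (4). ∎

### B.2 Resolvent Estimates

In this subsection and the next, the data are regular and $\delta\le\delta_0\le1/4$. Since $\varepsilon\le K_0$,

$$\varepsilon\le\varepsilon K=\max\{\varepsilon,\delta\}\le\sqrt{\delta_0}\le\tfrac12.$$

Fix a time. A bounded operator from $L^1$ to $\mathbb H$ is integration against a bounded function of the same norm. We can therefore write $DY(q)n=p[n]$ with $|p|\le\varepsilon$. For a signed density $n$ and $y\in L^2(q)$, define

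$$w[n]=\langle f,\,p[n]-f[n]\rangle,\qquad\mathsf My=y-w[qy],\qquad\|y\|_*^2=\|y\|^2+|f[qy]|^2.$$

Then $(\mathsf My,\tilde y)=(y,\tilde y)+\langle f[qy]-p[qy],f[q\tilde y]\rangle$, so

$$(\mathsf My,y)\ge\tfrac12\|y\|_*^2,\qquad|(\mathsf My,\tilde y)|\le2\|y\|_*\|\tilde y\|_*.\tag{8}$$

Let $\sigma>0$. Given functions $m,u$ and a vector field $X$ in $L^2(q)$, consider the system

$$qy-\sigma\nabla\cdot(q\nabla z)=qm+\nabla\cdot(qX),\qquad\mathsf My=z+u.\tag{9}$$

The first equation means $(y,\zeta)+\sigma(\nabla z,\nabla\zeta)=(m,\zeta)-(X,\nabla\zeta)$ for all $\zeta\in H^1(q)$. By (8), $\mathsf M^{-1}$ is bounded and coercive. Lax–Milgram gives a unique solution with $y\in L^2(q)$ and $z\in H^1(q)$.

**Lemma 3.** The solution of (9) has the following properties.

(a) If $u=0$ and $X=0$, then

$$\|y\|_*^2+\sigma\|\nabla z\|^2\lesssim\|m\|_*^2,\qquad\int_0^\infty\|\nabla z\|^2d\sigma\lesssim\|m\|_*^2.$$

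If also $\mathsf Mm\in H^1(q)$, then $\|\nabla z\|\le\|\nabla\mathsf Mm\|$.

(b) If $X=0$, then $\|qy\|_1+|f[qy]|\lesssim K(\|qm\|_1+\|qu\|_1)$.

(c) If $m=u=0$, then $\|y\|_*\lesssim\sigma^{-1/2}\|X\|$. For every bounded $k:\mathbb R^d\to\mathbb H$ there is a function $c_k$, independent of $X$, with

$$|k[qy]|\le c_k(\sigma)\|X\|,\qquad\int_0^\infty c_k(\sigma)^2d\sigma\lesssim\|k\|_\infty^2.$$

*Proof.* (a) Testing with $z=\mathsf My$ and using (8) gives the first bound. Testing with $z-\mathsf Mm=\mathsf M(y-m)$ gives $(\nabla z,\nabla z-\nabla\mathsf Mm)\le0$, which proves the last bound.

For the integral bound, let $f_j,p_j$ be the coordinates of $f,p$ in an orthonormal basis of $\mathbb H$. Let $\mathsf A$ be the nonnegative self-adjoint operator associated with the form $\|\nabla z\|^2$. Set

$$\mathsf Gy=y+\sum_j(f_j,y)f_j,\qquad Z_\sigma=(\mathsf G^{-1}+\sigma\mathsf A)^{-1}.$$

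We have $0\le Z_\sigma\le\mathsf G$ and $\partial_\sigma(m,Z_\sigma m)=-\|\nabla Z_\sigma m\|^2$. Therefore

$$\int_0^\infty\|\nabla Z_\sigma m\|^2d\sigma\le(m,\mathsf Gm)=\|m\|_*^2.\tag{10}$$

Since $\mathsf My=\mathsf Gy-\sum_j(p_j,y)f_j$, system (9) gives

$$z=Z_\sigma m-\sum_j(p_j,y)\,Z_\sigma\mathsf G^{-1}f_j.$$

Here $\sum_j(p_j,y)^2\lesssim\varepsilon^2\|m\|_*^2$ uniformly in $\sigma$, and $\sum_j\|\mathsf G^{-1}f_j\|_*^2=\sum_j(f_j,\mathsf G^{-1}f_j)\le K^2$. Cauchy–Schwarz and (10) give

$$\int_0^\infty\|\nabla z\|^2d\sigma\lesssim(1+\varepsilon^2K^2)\|m\|_*^2\lesssim\|m\|_*^2.$$

The same proof applies with the adjoint $\mathsf M^*y=\mathsf Gy-\sum_j(f_j,y)p_j$ in place of $\mathsf M$. The two sums are then bounded by $C\|m\|_*^2$ and $\varepsilon^2$.

(b) Put $x_1=\|qy\|_1$, $x_2=|f[qy]|$, $w=w[qy]$ and $R=2K(x_1+x_2)$. Then $|w|\le R/2$. Let $\zeta$ be $z$ clipped to $[-R,R]$. Testing with $\zeta$ gives $(y,\zeta)\le R\|qm\|_1$.

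Since $z+w=y-u$, the function $\zeta+w$ is $y-u$ clipped to $[w-R,w+R]$. This interval contains $[-x_1,x_1]$, so pointwise

$$(y-u)(\zeta+w)\ge\min\{(y-u)^2,\,x_1|y-u|\}\ge x_1|y-u|-x_1^2/4.$$

Also $|\zeta+w|\le3R/2$ and $x_1\le R/2$. Integrating gives $(y,\zeta+w)\ge\frac34x_1^2-2R\|qu\|_1$. Finally, $(y,w)\le\varepsilon x_1x_2-x_2^2$. Together these yield

$$\tfrac34x_1^2+x_2^2-\varepsilon x_1x_2\le2K(x_1+x_2)\big(\|qm\|_1+2\|qu\|_1\big),$$

which proves (b).

(c) Testing with $z$ gives $\frac12\|y\|_*^2\le\|X\|^2/(4\sigma)$. For a coordinate $k_j$ of $k$, put $m_j=(\mathsf M^*)^{-1}k_j$. By (8), $\|m_j\|_*\le2\|k_j\|$. Let $\zeta_j$ solve

$$\big((\mathsf M^*)^{-1}+\sigma\mathsf A\big)\zeta_j=m_j.$$

Test this equation with $z=\mathsf My$, and test (9) with $\zeta_j$. This gives

$$(k_j,y)=(\zeta_j,y)+\sigma(\nabla\zeta_j,\nabla z)=-(X,\nabla\zeta_j).$$

Take $c_k^2=\sum_j\|\nabla\zeta_j\|^2$. The adjoint version of (a) gives $\int c_k^2\,d\sigma\lesssim\sum_j\|k_j\|^2\le\|k\|_\infty^2$. ∎

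### B.3 Proof of Lemma 2

Define

$$\eta=\dot q/q,\qquad\xi=\mathsf M\eta,\qquad E=(\eta,\xi),\qquad\Gamma=\|\nabla\xi\|,\qquad R=(K\sqrt E+\ell)\sqrt I.$$

The functions $\eta$ and $\xi$ are smooth and bounded, with bounded derivatives. By (8), $E$ is within a factor two of $\|\eta\|_*^2$. In particular,

$$|f[\dot q]|\lesssim\min\{1,K_0\}\sqrt E.$$

Since $I=-\int\log(q/\hat\pi_{q,q})\,\dot q$, the hypothesis $I>0$ implies $E>0$. Integration by parts gives

$$E=-(\nabla\xi,v)\le\Gamma\sqrt I,\qquad\text{hence}\qquad KE^{3/2}\le R\Gamma.\tag{11}$$

The bound on $D^2Y$ gives $\|\dot p\|_\infty\le\varepsilon\|\dot q\|_1\lesssim\varepsilon\sqrt E$.

**Step 1: The derivative of $E$.** Put $e=\nabla\langle f,h[\dot q]\rangle$. Integration by parts in $h[\dot q]$ shows that $|e|\le\ell\sqrt I$. Differentiating (2) gives

$$\ddot q=\nabla\cdot\big(q(\nabla\xi-e+\eta v)\big).\tag{12}$$

Introduce the antisymmetric form

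$$\Omega(n_1,n_2)=\langle p[n_1],f[n_2]\rangle-\langle p[n_2],f[n_1]\rangle.$$

Differentiating $E=\int\dot q^2/q+|f[\dot q]|^2-\langle p[\dot q],f[\dot q]\rangle$ gives

$$\dot E=2\int\xi\,\ddot q-\int\eta^3q+\Omega(\dot q,\ddot q)-\langle\dot p[\dot q],f[\dot q]\rangle.$$

Let $b=\|\eta-\xi\|_\infty\lesssim K\sqrt E$ and $\chi=\operatorname{sgn}(\xi)(|\xi|-b)_+$. Then

$$|\chi|\le|\eta|,\qquad|\eta-\chi|\le2b,\qquad|\nabla\chi|\le|\nabla\xi|,\qquad\chi\nabla\xi=\tfrac12\nabla\chi^2.$$

Consequently $-2(\chi\nabla\xi,v)=\int\chi^2\eta\,q$. By (12),

$$\begin{aligned}2\int\xi\,\ddot q-\int\eta^3q&=-2\Gamma^2+2(\nabla\xi,e)-2\big((\eta-\chi)\nabla\xi,v\big)+\int\eta(\chi^2-\eta^2)\,q\\&\le-2\Gamma^2+(2\ell+4b)\Gamma\sqrt I+4b\|\eta\|^2.\end{aligned}$$

The term with $\dot p$ is at most $C\varepsilon E^{3/2}$. Using (11), we obtain

$$\dot E\le-2\Gamma^2+CR\Gamma+\Omega(\dot q,\ddot q).\tag{13}$$

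It remains to cancel the last term.

**Step 2: The correction.** For $\sigma>0$, let $y,z$ solve (9) with $m=\eta$, $u=0$ and $X=0$. Put $n=qy$, so that

$$n-\sigma\nabla\cdot(q\nabla z)=\dot q,\qquad n=q(z+w[n]).\tag{14}$$

By Proposition 2, these are coercive problems on the fixed space $H^1(g)$ that depend smoothly on $(t,\sigma)$. Their solutions are therefore smooth in $(t,\sigma)$. A prime denotes $\partial_\sigma$.

Lemma 3(a) gives

$$\|y\|_*^2+\sigma\|\nabla z\|^2\lesssim E,\qquad\int_0^\infty\|\nabla z\|^2d\sigma\lesssim E,\qquad\|\nabla z\|\le\Gamma.\tag{15}$$

The functions $y',z'$ solve (9) with $m=u=0$ and $X=\nabla z$. By Lemma 3(c), for every bounded $k$,

$$|k[n']|\le c_k\Gamma,\qquad\int_0^\infty|k[n']|\,d\sigma\lesssim\|k\|_\infty\sqrt E,\qquad\|y'\|_*\lesssim\min\Big\{\frac{\sqrt E}\sigma,\frac\Gamma{\sqrt\sigma}\Big\}.\tag{16}$$

Define the area

$$\mathcal C(t,\sigma_0)=\int_0^{\sigma_0}\Omega(n,n')\,d\sigma.$$

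Applying (15) and (16) with $k=f$ and $k=p$ gives, for every $\sigma_0>0$,

$$|\mathcal C|\lesssim\varepsilon KE,\qquad|\sigma_0\,\partial_{\sigma_0}\mathcal C|\lesssim\varepsilon E.\tag{17}$$

**Step 3: The time derivative of the correction.** Differentiate (14) in $t$ at fixed $\sigma$:

$$\dot n-\sigma\nabla\cdot(q\nabla\dot z)=\ddot q+\sigma\nabla\cdot(q\eta\nabla z),\qquad\mathsf M(\dot n/q)=\dot z+u_\sigma,\tag{18}$$

where $u_\sigma=\eta y+\langle f,\dot p[n]\rangle$. Note that $\|qu_\sigma\|_1\lesssim E$.

We first examine the endpoint $\sigma=0$. The $O(\cdot)$ bounds in this paragraph may depend on the solution and are locally uniform in $t$. The functions $y-\eta$ and $z-\xi$ solve (9) with $m=u=0$ and $X=\sigma\nabla\xi$. Thus $\|y-\eta\|=O(\sqrt\sigma)$. Put $u_0=\eta^2+\langle f,\dot p[\dot q]\rangle$. The functions $(\dot n-\ddot q)/q$ and $\dot z-\dot\xi$ solve (9) with

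$$m=0,\qquad u=u_\sigma-u_0,\qquad X=\sigma(\eta\nabla z+\nabla\dot\xi).$$

Lemma 3(b,c) gives $\|\dot n-\ddot q\|_1=O(\sqrt\sigma)$. Also $\|n'\|_1=O(\sigma^{-1/2})$ by (16).

We may therefore differentiate the area integral over $[\sigma_1,\sigma_0]$, integrate by parts in $\sigma$, and let $\sigma_1\downarrow0$. The convergence is locally uniform, so $\mathcal C$ is $C^1$. By antisymmetry,

$$\partial_t\mathcal C=-\Omega(\dot q,\ddot q)+\Omega(n,\dot n)\big|_{\sigma=\sigma_0}+2\int_0^{\sigma_0}\Omega(\dot n,n')\,d\sigma+\int_0^{\sigma_0}\dot\Omega(n,n')\,d\sigma,\tag{19}$$

where $\dot\Omega$ is $\Omega$ with $\dot p$ in place of $p$. The first term cancels the last term of (13).

**Step 4: The remaining terms.** Assume $\frac12\le\sigma_0K\sqrt E\le2$, let $\sigma\le\sigma_0$, and put $N=\Gamma+R$. The field $\tilde v=v+\sigma\nabla z$ satisfies $\nabla\cdot(q\tilde v)=qy$ by (14). By (15),

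$$K\sqrt E\,\|\tilde v\|\le K\sqrt E(\sqrt I+\sigma\Gamma)\lesssim N.$$

By (12), the right side of the first equation in (18) is $\nabla\cdot(q(\nabla\xi-e+\eta\tilde v))$. Split $\eta=(\eta-\chi)+\chi$ and expand the divergence of the second part. The right side becomes $qm+\nabla\cdot(qX)$, with

$$X=\nabla\xi-e+(\eta-\chi)\tilde v,\qquad m=\nabla\chi\cdot\tilde v+\chi y.$$

Using (11), we find

$$\|X\|\lesssim N,\qquad K\sqrt E\,\big(\|qm\|_1+\|qu_\sigma\|_1\big)\lesssim\Gamma N+KE^{3/2}\lesssim N^2.$$

By linearity of (9), $\dot n=n_1+n_2$, where $n_1$ is generated by $X$ and $n_2$ by $m$ and $u_\sigma$. Lemma 3(b,c) gives

$$|k[n_1]|\lesssim c_kN,\qquad\|n_1\|_1+|f[n_1]|\lesssim\frac N{\sqrt\sigma},\qquad\|n_2\|_1+|f[n_2]|\lesssim\frac{N^2}{\sqrt E}.$$

Combining these bounds with (15) and (16), we obtain

$$\begin{aligned}\int_0^{\sigma_0}|\Omega(n_1,n')|\,d\sigma&\lesssim N\Gamma\int_0^\infty c_pc_f\,d\sigma\lesssim\varepsilon KN^2,\\\int_0^{\sigma_0}|\Omega(n_2,n')|\,d\sigma&\lesssim\frac{N^2}{\sqrt E}\int_0^\infty\big(\varepsilon|f[n']|+|p[n']|\big)\,d\sigma\lesssim\varepsilon KN^2,\\\int_0^{\sigma_0}|\dot\Omega(n,n')|\,d\sigma&\lesssim\varepsilon KE^{3/2}\le\varepsilon N^2,\\|\Omega(n,\dot n)|_{\sigma=\sigma_0}&\lesssim\varepsilon\sqrt E\Big(\frac N{\sqrt{\sigma_0}}+\frac{N^2}{\sqrt E}\Big)\lesssim\varepsilon N^2.\end{aligned}$$

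The last line uses $E/\sigma_0\le2KE^{3/2}\le2N^2$. Add (13) and (19). If $\delta_0$ is a small enough universal constant, then

$$\dot E+\partial_t\mathcal C\le-2\Gamma^2+CR\Gamma+C\varepsilon KN^2\le-\Gamma^2+CR^2.\tag{20}$$

**Step 5: The choice of $\sigma_0$.** By (17), for small $\delta_0$ we have $E/2\le E+\mathcal C\le2E$, and $\sigma_0\mapsto\sigma_0^2(E+\mathcal C)$ has positive derivative. There is thus a unique $C^1$ function $\sigma_0(t)$ such that

$$K^2\sigma_0(t)^2\,\mathcal E(t)=1,\qquad\mathcal E(t):=E(t)+\mathcal C(t,\sigma_0(t)).$$

This $\sigma_0$ lies in the range of Step 4. Since $\dot\sigma_0/\sigma_0=-\dot{\mathcal E}/(2\mathcal E)$,

$$\Big(1+\frac{\sigma_0\,\partial_{\sigma_0}\mathcal C}{2\mathcal E}\Big)\dot{\mathcal E}=\dot E+\partial_t\mathcal C.$$

By (17), the factor on the left lies in $[1/2,2]$ for small $\delta_0$. Hence (20) gives $\dot{\mathcal E}\le-\Gamma^2/2+CR^2$. Finally, $\Gamma^2\ge E^2/I$ by (11), and $E/2\le\mathcal E\le2E$. This proves (5). ∎

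### B.4 Proof of Proposition 3

Take $C_*\ge1/\delta_0$, so that $\hat\kappa>0$ implies $\delta\le\delta_0$.

**Step 1: Differential inequalities for regular data.** Suppose that on $[0,T]$ we have $D>0$ and that (3) holds with some constants $\rho_1>\ell$ and $\alpha<1$. Then $0<I\le4I_0$ and $(1-\alpha)I_0\le(v,v_0)\le2I_0$. Define

$$\Psi(D)=\log D+K^2D,\qquad\bar D=\frac1{\Psi'(D)}=\frac D{1+K^2D},\qquad J=\frac{I_0}{\bar D},$$

$$x=\frac{\mathcal E}{\bar D},\qquad S=\sqrt{\rho_1^2+x},\qquad\frac1{t_0}=\rho_1+\frac{K^2\Lambda^2}{K_0^2}.$$

By (3) and Pinsker's inequality,

$$J\ge2\rho_1(1+K^2D),\qquad\|q-q_\star\|_1^2\le\min\{4,2D\}\le6K^2\bar D.\tag{21}$$

Let $W$ be the absolute value of the last term in (4). Then $W\lesssim\varepsilon K\sqrt{\bar D}\,|f[\dot q]|$. We can bound $|f[\dot q]|$ either by (5) or by $\Lambda\sqrt I$. Since $K\min\{1,K_0\}=K_0$,

$$W/\bar D\lesssim\delta\min\{\sqrt x,\sqrt{J/t_0}\}.\tag{22}$$

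Because $0<d\bar D/dD\le1$, we have $|\frac d{dt}\log\bar D|\le2J+C\sqrt x$. Together with (5) and $K^2\bar D\le1$, this gives

$$\dot x\le-c\,x^2/J+CS^2J+Cx^{3/2}.$$

Young's inequality gives $(C+4)x^{3/2}\le cx^2/J+C'xJ$ with $C'$ universal. Also $S^3\le2x^{3/2}+2\rho_1^3$ and $\rho_1^3\le S^2J$. Hence $\dot x\le-2S^3+CS^2J$. Combining this with (4) and (22), we obtain a universal $C_1$ such that

$$\frac d{dt}\log S\le-S+C_1J,\tag{23}$$

$$\frac d{dt}\Psi(D)\le-(1-\alpha-\delta)J+C_1\delta\min\{S,1/t_0\}.\tag{24}$$

**Step 2: Decay for regular data.** Put $\vartheta=2C_1\delta$, and assume that

$$\kappa_1:=1-\alpha-\delta-(C_1+1)\vartheta>0.$$

We use repeatedly that $\Psi(D_1)\le\Psi(D_2)+a$ with $a\ge0$ implies $D_1\le e^aD_2$. For $t\le t_0$, inequality (24) thus gives $D(t)\le e^{C_1\delta}D(0)$.

Suppose $T>t_0$, and define $\tilde D\ge D$ by

$$\Psi(\tilde D)=\Psi(D)+\vartheta\log(S/\rho_1).$$

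By (23), $\frac d{dt}S^{-1}\ge1-C_1JS^{-1}$. Therefore $S(t_0)\le t_0^{-1}\exp(C_1\int_0^{t_0}J\,dt)$. Combine this with the integral of (24). The coefficient of $\int_0^{t_0}J\,dt$ in the result is negative, because $\kappa_1>0$. It follows that

$$\tilde D(t_0)\le e^{C_1\delta}(\rho_1t_0)^{-\vartheta}D(0).$$

For later times, (23) and (24) give

$$\frac d{dt}\Psi(\tilde D)\le-\kappa_1J-\vartheta J-\vartheta S/2.$$

The inequality $\log u\le1+u/4$ and (21) imply

$$2\rho_1K^2(\tilde D-D)\le2\rho_1\vartheta\log(S/\rho_1)\le\vartheta J+\vartheta S/2.$$

Using (21) again and $\kappa_1\le1$, we get $\frac d{dt}\Psi(\tilde D)\le-2\rho_1\kappa_1(1+K^2\tilde D)$. This says exactly that $\frac d{dt}\tilde D\le-2\rho_1\kappa_1\tilde D$. Since $\rho_1t_0\le1$, in both cases $T\le t_0$ and $T>t_0$ we obtain

$$D(T)\le e^{2+C_1\delta}(\rho_1t_0)^{-\vartheta}\,e^{-2\rho_1\kappa_1T}D(0).\tag{25}$$

**Step 3: General data.** Let $\rho_1,\alpha$ be as in Lemma 1. Since $\varepsilon^2\le\delta$, a large universal $C_*$ ensures $\rho_1\kappa_1\ge\hat\kappa>0$. It also ensures that (25) implies the claimed bound. We prove (25) when $D(q_0)<\infty$ and $q_T\ne q_\star$, the other cases being trivial.

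By mollification and a slowly varying cutoff, choose $f^j\in C_c^\infty$ with $|f^j|\le K_0$ and $f^j\to f$ in $C^1_{\rm loc}$. These can be chosen with constants $\Lambda+o(1)$ and $\ell+o(1)$ in Assumption 3. By truncation and mollification, choose regular initial densities $q_0^j\to q_0$ in $L^1$ with $D_{\rm KL}(q_0^j\|g)\to D_{\rm KL}(q_0\|g)$. Set

$$a_\star=Y(q_\star)+h[q_\star]-f[q_\star],\qquad q_\star^j\propto g\,e^{\langle f^j,a_\star\rangle},$$

$$Y^j=Y+a_\star-Y(q_\star^j)-h[q_\star^j]+f^j[q_\star^j].$$

Then $q_\star^j$ is an equilibrium of the regular model $(f^j,h,Y^j)$. The difference $Y^j-Y$ is a constant tending to zero, and $\log(q_\star^j/q_\star)\to0$ boundedly and locally uniformly. By (7) and Grönwall's inequality, $\sup_{t\le T}\|q_t^j-q_t\|_1\to0$.

Evaluate the quantities $D,v,v_0$ of the original model and $D^j,v^j,v_0^j$ of the approximating model at the same density $q_t^j$. The laws $q_t^j$ are uniformly tight. Hence, uniformly in $t\le T$,

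$$|D^j-D|+\|v^j-v\|+\|v_0^j-v_0\|\to0.$$

By uniqueness of solutions, $q_t\ne q_\star$ on $[0,T]$. The lower semicontinuous function $t\mapsto\|q_t-q_\star\|_1$ therefore has a positive minimum there. By Pinsker's inequality, $D(q_t^j)$ is bounded away from zero for large $j$.

Lemma 1 gives (3) for the original model at $q_t^j$. It follows that the $j$th model satisfies (3) on $[0,T]$ with constants $\rho_1-o(1)$ and $\alpha+o(1)$. Apply (25) to that model and let $j\to\infty$. Lower semicontinuity of $D$ gives (25) for $q_T$.

Every equilibrium is a stationary solution with finite $D$, so the bound forces it to equal $q_\star$. ∎

### B.5 Proof of Theorem 1

Let $\mathbb H$ be the $L^2$ space of the transition distribution, and set

$$f(\theta)=\frac{\phi(s;\theta)}{\sqrt\tau},\qquad h(\theta)=\frac{\gamma\psi(s';\theta)}{\sqrt\tau},\qquad Y(q)=\frac{r+\gamma\int(\phi-\psi)(s';\theta)\,q(d\theta)}{\sqrt\tau}.$$

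Then $q_t=\nu_{t/\tau}$ solves (2). Assumption 3 holds with

$$K_0=\frac B{\sqrt\tau},\qquad\varepsilon=\frac{\gamma B_\psi}{\sqrt\tau},\qquad\Lambda=\frac L{\sqrt\tau},\qquad\ell=\frac{L_p(\psi)}\tau,\qquad\delta=\frac{\gamma BB_\psi}\tau.$$

The exponents defining $\hat\pi_{\mu,\nu}$ and $\pi_{\mu,\nu}$ differ by $\langle f,Y(\nu)-Y(\mu)\rangle$, whose absolute value is at most $2\delta$. Holley–Stroock allows $\hat\rho=\rho e^{-4\delta}$. For $C_0\ge C_*+4$, the hypothesis $\kappa>0$ gives $C_0\delta<1$ and $\tau\hat\kappa\ge\kappa$.

Since $K^2\Lambda^2/K_0^2=L^2/\min\{B^2,\tau\}$, Proposition 3 gives the upper bound on $G_\star$ after enlarging $C_0$. The lower bound is the Otto–Villani inequality for $\nu_\star$. For the final assertion, Proposition 1 supplies a positive $\rho$ for every $\lambda>0$. We fix $C_0\ge2C_*$ for use below. ∎

### B.6 Proof of Theorem 2

(i) The $n$-step dynamics are (1) with a bounded reward and discount $\gamma^n\le e^{-n(1-\gamma)}<\tau/(C_0B^2)$. Theorem 1 gives convergence.

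Put $e=V^\pi-V_{\nu_\star}$. The Gibbs form of $\nu_\star$ and the $n$-step Bellman equation give

$$\frac1\tau\langle e,e-\gamma^nP^ne\rangle_{L^2(d^\pi)}=\int\log\frac{\nu_\star}g\,d(\nu^\pi-\nu_\star)\le D_{\rm KL}(\nu^\pi\|g).$$

The inequality uses $D_{\rm KL}(\nu^\pi\|\nu_\star)\ge0$ and $D_{\rm KL}(\nu_\star\|g)\ge0$. By stationarity $\|P\|_{\rm op}\le1$, so the left side is at least $(1-\gamma^n)\|e\|_{L^2(d^\pi)}^2/\tau$.

(ii) If $\omega\ge1$, condition (6) holds. Otherwise take $\mathbb H=L^2(d^\pi)$, let $\bar r(s)=\mathbb E[r\mid s]$, and put $\Sigma=\mathrm{Id}-\gamma(P+P^*)/2$. The spectrum of $\Sigma$ lies in $[1-\gamma,2]$. After the same time change, (1) is (2) with

$$f(\theta)=\frac{\Sigma^{1/2}\phi(\cdot;\theta)}{\sqrt\tau},\qquad h=0,\qquad Y(q)=\frac{\Sigma^{-1/2}\big(\bar r+\frac\gamma2(P-P^*)V_q\big)}{\sqrt\tau}.$$

Assumption 3 holds with $K_0=\sqrt2B/\sqrt\tau$, $\varepsilon=\omega B/\sqrt\tau$ and $\ell=0$. Thus $C_*\delta=\sqrt2C_*\omega B^2/\tau<1$, and Proposition 3 applies. ∎

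## C Soft Q-Learning

*Proof of Theorem 3.* On the $L^2$ space of the sampling distribution, take

$$f(\theta)=\frac{\phi((s,a);\theta)}{\sqrt\tau},\qquad h=0,\qquad Y(q)=\frac{r+\gamma(\mathcal S_\beta Q_q)(s')}{\sqrt\tau}.$$

The map $Y$ is smooth on $L^1$. The first derivative of $\mathcal S_\beta Q_q$ in direction $n_1$ is the mean of $Q_{n_1}(s',\cdot)$ under the Boltzmann policy of $Q_q$. Its second derivative in directions $n_1,n_2$ is $\beta^{-1}$ times the covariance of $Q_{n_1}(s',\cdot)$ and $Q_{n_2}(s',\cdot)$ under that policy. These are bounded by $B\|n_1\|_1$ and $\beta^{-1}B^2\|n_1\|_1\|n_2\|_1$, respectively.

Assumption 3 therefore holds with $K_0=B_\beta/\sqrt\tau$, $\varepsilon=\gamma K_0$ and $\ell=0$. Since $h=0$, each $\hat\pi_{\mu,\nu}$ belongs to the soft-Q Gibbs family, so we may take $\hat\rho=\rho$. Proposition 3 with $\delta=\gamma B_\beta^2/\tau$, followed by the Otto–Villani inequality, proves the theorem. ∎

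## D Proof of Proposition 4

An equilibrium exists by Proposition 2. Let $\nu,\nu'$ be two equilibria, and put $n=\nu-\nu'$. Pinsker's inequality in both directions and the Gibbs equations give

$$\tau\|n\|_1^2\le\tau\int\log\frac\nu{\nu'}\,dn=\mathbb E\big[V_n(s)(\gamma V_n(s')-V_n(s))\big]\le\frac{\gamma^2}4\mathbb E[V_n(s')^2]\le\frac{\gamma^2B^2}4\|n\|_1^2.$$

Hence $n=0$ when $\tau>\gamma^2B^2/4$.

For the converse, we use a bounded version of the two-state example of Tsitsiklis and Van Roy (1996). Sample a single transition $s\to s'$ with zero reward. Let $d=1$ and

$$\phi(s';\theta)=B\tanh(k\theta),\qquad\phi(s;\theta)=\tfrac\gamma2B\tanh(k\theta).$$

Put $A=\gamma^2B^2/(4\tau)>1$ and $\nu_m\propto g\,e^{Am\tanh(k\theta)}$. The law $\nu_m$ is an equilibrium exactly when $m$ solves the Curie–Weiss equation

$$m=\Phi(m):=\int\tanh(k\theta)\,d\nu_m.$$

The function $\Phi$ is smooth and odd, and $|\Phi|<1$. Moreover, $\Phi'(0)=A\int\tanh^2(k\theta)\,dg\to A$ as $k\to\infty$. For large $k$ we have $\Phi'(0)>1$, so $\Phi$ has a fixed point $m\in(0,1)$. The laws $\nu_{-m}$, $g$ and $\nu_m$ are three distinct equilibria. ∎
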